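# A sharp logarithmic lower bound for the inner iterations of Rayleigh quotient iteration with a tuned random preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Rayleigh quotient iteration for a nonsymmetric eigenproblem $Ax=\lambda Mx$ of order $n$ is considered, with GMRES, a tuned preconditioner and a small fixed inner tolerance. Existing theory predicts a bounded number of inner iterations per outer step. We show that no such bound can be independent of $n$. We take $AP^{-1}=I-\eta G$, where $0<\eta<1$ and $G$ is a normalised complex Gaussian matrix, drawn once. The pencil is arbitrary, subject to dimension-independent norm bounds and to inverse iteration having convergence factor below $\eta$. We prove that, with probability tending to one, a nondegenerate start sufficiently close to the eigenvector gives inner iteration counts that begin at a level independent of $n$ and rise to $\log n/(2\log(1/\eta))+O(\log\log n)$. They stay at that level for any polylogarithmic number of outer steps.

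**Key words.** Rayleigh quotient iteration, tuned preconditioner, GMRES, lower bounds, random matrices.

**AMS subject classifications.** 65F10, 65F15, 60B20.

## 1. Introduction

In this paper we study the cost of computing a simple eigenvalue $\lambda$ of a nonsymmetric pencil $(A,M)$ by inexact Rayleigh quotient iteration (RQI). At outer step $i$ the system

$$(A-\rho^{(i)}M)y=Mx^{(i)} \tag{1.1}$$

is solved to a fixed tolerance $\tau$ by $k^{(i)}$ steps of preconditioned GMRES. The preconditioner is tuned: a rank-one update makes it agree with $A$ on $x^{(i)}$. We ask how large $k^{(i)}$ must be.

The outer convergence theory is given in [6]. For Hermitian problems the influence of the right hand side on the inner solves was examined in [10, 1], and tuning was analysed in [7]. Freitag, Spence and Vainikko [8] treated nonsymmetric pencils. Part (1a) of their Theorem 3.5 states that, with tuning and a fixed tolerance, $k^{(i)}$ is bounded independently of $i$. Finer upper bounds for the GMRES residual followed in [5]. Szyld and Xue [12] gave a different account of the fixed tolerance case, in which tuning leads to locally quadratic outer convergence.

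For a single pencil GMRES takes at most $n$ steps, so the issue is the size of the bound. The proof in [8] uses a lower estimate for the smallest eigenvalue of the preconditioned matrix, which amounts to

$$|\rho^{(i)}-\lambda|\ge c_0\|r^{(i)}\|, \tag{1.2}$$

where $r^{(i)}$ is the eigenvalue residual. Perturbation theory supplies only the reverse inequality. For standard Hermitian problems (1.2) is false, and the associated stagnation of MINRES is studied in [13, 9]. For a nonnormal eigenvalue (1.2) holds for a generic direction of the error. However, the directions that occur are selected by the iteration, and we know of no earlier analysis of them.

We carry out such an analysis when the error $I-AP^{-1}$ of the standard preconditioner is a Gaussian matrix $\eta G$. Chen, Greenbaum and Trogdon [2] found the limiting GMRES residual for $I-\eta G$ after a fixed number of steps, with a right hand side independent of $G$. Here the same $G$ serves at every outer step. The later right hand sides, shifts, tunings and stopping indices therefore all depend on it, and the number of steps grows with $n$.

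We obtain three results, all under Assumption 2.1, for small $\tau$, for starting vectors close enough to the eigenvector, and with probability tending to one.

First, although the starting vector satisfies (1.2) with a constant independent of $n$, the iteration destroys this property. The count $k^{(i)}$ is at least of order $i\log i$ until it reaches order $\log n$.

Second, we find the height of the plateau that follows:

$$k^{(i)}=\frac{\log n}{2\log(1/\eta)}+O(\log\log n). \tag{1.3}$$

This holds from the first $i$ with $i\log i\ge\log n$ up to any fixed power of $\log n$. The leading term depends neither on $\tau$ nor on the pencil.

Third, we determine the total number of inner iterations up to an additive constant. On the plateau each outer step reduces the residual by $n^{-1/2}$, up to powers of $\log n$.

Section 2 describes the problem and reduces an inner solve to a question about polynomials. Section 3 analyses the resulting polynomial iteration. Section 4 returns to RQI and contains the main results, Theorems 4.2 and 4.3. Arithmetic is exact throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle y,y'\rangle=y^Hy'$.

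## 2. Preliminaries

Let $A,M\in\mathbb C^{n\times n}$, with $A$ nonsingular and $M$ possibly singular, and let $(\lambda,x_1)$ be a simple finite eigenpair. For an iterate $x=x^{(i)}$ with $\|Mx\|=1$ put

$$\rho^{(i)}=(Mx)^HAx,\qquad r^{(i)}=Ax-\rho^{(i)}Mx,\qquad \mathbb P_i=P+(A-P)\frac{xx^H}{x^Hx}.$$

Unrestarted GMRES with zero initial guess is applied to $(A-\rho^{(i)}M)\mathbb P_i^{-1}\tilde y=Mx$. The count $k^{(i)}$ is the first step with residual norm at most $\tau$, or $\infty$ if there is none. Then $x^{(i+1)}$ is a normalised multiple of $\mathbb P_i^{-1}\tilde y$. This is the method of [8, Theorem 3.5(1a)].

Dividing $A$ and $P$ by $\lambda$ does not alter the counts, so we take $\lambda=1$. Normalise $b=Mx_1=Ax_1$ to unit length, and write the left eigenvector as $u=b+f$ with $f\perp b$. Set

$$K=MA^{-1},\qquad \Pi=I-bb^H,\qquad w^H=x_1^HA^{-1}/\|x_1\|^2 .$$

Then $Kb=b$, $u^HK=u^H$ and $w^Hb=1$. The starting vector $x^{(0)}$ is a normalised multiple of $x_1+se$, where $s>0$ and $e$ is scaled so that $\xi_0=\Pi(A-M)e$ is a unit vector.

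**Assumption 2.1.** *For constants $L\ge1$ and $0<\theta<\eta<1$:*

1. $\|K\|_F\le L$, $\|A^{-1}\|\le L\|x_1\|$ *and* $\|f\|\le L$;
2. $\|(\Pi K)^j\|\le L\theta^j$ *for all* $j\ge0$;
3. $\|Ae\|\le L$ *and* $|f^H\xi_0|\ge 1/L$;
4. $P^{-1}=A^{-1}(I-\eta G)$, *where the entries of $G$ are independent complex Gaussians with mean zero and variance $1/n$, and $A$, $M$, $e$ are deterministic.*

The bound on $\|K\|_F$ is the discrete form of the Hilbert–Schmidt property of inverse elliptic operators. Condition 2 says that exact unshifted inverse iteration has a better convergence factor than the preconditioner. Condition 3 gives (1.2) at $i=0$ for small $s$, and excludes the standard Hermitian case.

**Example 2.2.** Let $M=I$ and $A=\operatorname{diag}(1,4,9,\dots,n^2)+e_1e_2^T$, with $x_1=e_1$ and $e=e_2/3$. Then $f=-e_2/3$ and $\xi_0=e_2$. Conditions 1–3 hold for all $n\ge2$ with $L=3$ and $\theta=1/4$, so any $\eta\in(1/4,1)$ is allowed.

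Assumption 2.1 is in force from now on. The letters $c,C$ denote positive constants that depend only on $L,\theta,\eta$ and may change from line to line. The same applies to the constants in $O(\cdot)$ unless stated otherwise. We take $\tau\le\tau_0$, where $\tau_0$ is a sufficiently small constant of this kind. Put $\beta_0=\theta/\eta$ and fix $\beta$ with $\max(\beta_0,\eta)<\beta<1$.

The Sherman–Morrison formula gives

$$A\mathbb P_i^{-1}=I-\eta G+\eta\,GAx\,\frac{x^HA^{-1}(I-\eta G)}{x^HA^{-1}(I-\eta G)Ax}. \tag{2.1}$$

At $x=x_1$ the preconditioned matrix is therefore the matrix $B$ defined by

$$By=(I-K)\bigl(y-\eta G(y-\ell(y)b)\bigr),\qquad \ell(y)=\frac{w^Hy-\eta w^HGy}{1-\eta w^HGb}.$$

It satisfies $Bb=0$, $u^HB=0$ and $\Pi B=(I-\eta X)\Pi$, where $X$ acts on $b^\perp$ by

$$X=X_0+Z,\qquad X_0=\eta^{-1}\Pi K,\qquad Zy=\Pi(I-K)G(y-\ell(y)b). \tag{2.2}$$

Note that $\|X_0^j\|\le L\beta_0^j$.

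Let $\xi_j=X^j\xi_0$ and $\mathcal P_m=\operatorname{span}\{z,\dots,z^m\}$. For polynomials $Q,R$ write

$$[Q]=Q(X)\xi_0,\qquad \langle Q,R\rangle=\langle[Q],[R]\rangle,\qquad \|Q\|=\|[Q]\|,$$

$$\phi(Q)=f^H[Q],\qquad \Lambda_m(Q)=\eta^mQ(1/\eta).$$

Let $|Q|_2$ be the Euclidean norm of the coefficients, and let $|Q|_\beta=\max_{|z|\le\beta}|Q(z)|$. Then $|Q|_\beta\le C|Q|_2$, and $|\Lambda_m(Q)|\le C|Q|_2$ if $\deg Q\le m$.

The next lemma describes the vectors with which GMRES approximates its right hand side in the limit $s\to0$.

**Lemma 2.3.** *Let $\Lambda_j(R)=1$, let $\pi$ be a polynomial of degree less than $k$, and put $m=j+k$ and $Q(z)=\eta^{1-k}z\,\pi(1-\eta z)R(z)$. Then $\Lambda_m(Q)=\pi(0)$ and*

$$\pi(B)(I-B)\,\eta^j[R]=\eta^m\Bigl([Q]+\bigl(\eta^{-k}\phi(R)\Lambda_m(Q)-\phi(Q)\bigr)b\Bigr).$$

*Proof.* The first identity follows by substitution. Call the left hand side of the second $y$. From $\Pi B=(I-\eta X)\Pi$ we get $\Pi y=\eta^m[Q]$. From $u^HB=0$ we get $u^Hy=\pi(0)\eta^j\phi(R)$. Finally, $b^Hy=u^Hy-f^H\Pi y$. ∎

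We shall also need to divide by polynomials that may have zeros on the unit circle. For this we use the subharmonicity argument of Szegő's theory [11].

**Lemma 2.4.** *Let $\deg Q\le m$, $\Lambda_m(Q)=1$ and $|Q|_2\le C$. Then $|p|_\beta\le C'|Qp|_2$ for every polynomial $p$, where $C'$ depends only on $C$ and $\beta$.*

*Proof.* All integrals are means over the unit circle. The Poisson kernel $\omega_\zeta$ of a point with $|\zeta|\le\beta$ lies between two positive constants. The polynomial $z^mQ(1/z)$ equals $1$ at $z=\eta$, so $\int\omega_\eta\log|Q|\ge0$. Since $\int\log^+|Q|\le|Q|_2$, it follows that $\int\log^-|Q|$ is bounded. For $|\zeta|\le\beta$, Jensen's inequality now gives

$$\log|p(\zeta)|\le\int\omega_\zeta\log|Qp|+\int\omega_\zeta\log^-|Q|\le\log|Qp|_2+\log C'.\qquad∎$$

## 3. Tuning with a random preconditioner

In this section $N$ is an integer with $2\le N\le n^{1/12}$, which bounds the total number of inner iterations considered. Put

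$$\delta_0=N^2/\sqrt n,\qquad \delta=N^4/\sqrt n .$$

We assume $n$ is large, so that $N\delta\le n^{-1/12}$ is as small as required.

### 3.1. The Krylov space

Let $\mathcal K_j=\operatorname{span}\{\xi_0,\dots,\xi_j\}$. Let $q_{-1}=b$, and let $q_0=\xi_0,q_1,\dots$ be the Arnoldi vectors of $X$, continued orthonormally by a fixed rule in case of breakdown. Put $g_j=Gq_j$.

By (2.2), $q_{j+1}$ is a function of $g_{-1},\dots,g_j$, and it is orthogonal to its predecessors. By unitary invariance, as in the Hessenberg reduction in [2], the $g_j$ are therefore independent Gaussian vectors with covariance $I/n$.

Let $F$ be the matrix with block rows $K,K^H,b^H,w^H,f^H,\xi_0^H$, so that $\|F\|_F\le C$. With $Y=[g_{-1},\dots,g_N]$, define the event

$$\mathcal E:\qquad \|Y^HY-I\|\le\delta_0,\qquad \|FY\|\le\delta_0 .$$

**Lemma 3.1.** *The event $\mathcal E$ has probability at least $1-C/N^2$. On $\mathcal E$, for $y,y'\in\mathcal K_N$,*

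$$\|FZy\|\le C\delta_0\|y\|,\qquad \|Zy\|^2\ge(1-C\delta_0)\|y\|^2, \tag{3.1}$$

$$|\langle Xy,Xy'\rangle-\langle y,y'\rangle|\le C\bigl(\|Fy\|\|Fy'\|+\delta_0\|y\|\|y'\|\bigr). \tag{3.2}$$

*Proof.* The expectations of $\|Y^HY-I\|_F^2$ and $\|FY\|_F^2$ are $(N+2)^2/n$ and $(N+2)\|F\|_F^2/n$. Markov's inequality gives the probability.

On $\mathcal E$ we have $|\ell(y)|\le C(\|Fy\|+\delta_0\|y\|)$. The vector $\tilde y=y-\ell(y)b$ lies in the span of $q_{-1},\dots,q_N$, so $\|FG\tilde y\|\le C\delta_0\|y\|$. Since $F$ contains $K$ and $b^H$, also $\|Zy-G\tilde y\|\le C\delta_0\|y\|$. Hence

$$\langle Zy,Zy'\rangle=\langle y,y'\rangle+\overline{\ell(y)}\ell(y')+O(\delta_0\|y\|\|y'\|),$$

and (3.1) follows. For (3.2), use in addition $\|X_0y\|\le C\|Fy\|$ and

$$\langle X_0y',Zy\rangle=\eta^{-1}\langle y',K^HZy\rangle=O(\delta_0\|y\|\|y'\|).\qquad∎$$

**Lemma 3.2.** *On $\mathcal E$, for $0\le j,l\le N$ and $\deg Q\le N$,*

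$$|\langle\xi_j,\xi_l\rangle|\le C(\beta_0^{|j-l|}+N\delta_0), \tag{3.3}$$

$$c|Q|_2\le\|Q\|\le C|Q|_2, \tag{3.4}$$

$$|\phi(Q)|\le\|F[Q]\|\le C(|Q|_\beta+\delta\|Q\|). \tag{3.5}$$

*If $k+\deg Q\le N$, then also*

$$\bigl|\|z^kQ\|^2-\|Q\|^2\bigr|\le C(|Q|_\beta^2+\delta\|Q\|^2). \tag{3.6}$$

*Proof.* Let $\mu=\max_{j\le N}\|\xi_j\|$. We have

$$\xi_j=X_0^j\xi_0+\sum_{l<j}X_0^{j-1-l}Z\xi_l .$$

By (3.1), both $FZ\xi_l$ and $X_0Z\xi_l$ are $O(\delta_0\mu)$. Thus $\|F\xi_j\|\le C(\beta_0^j+\delta_0\mu)$. Summing (3.2) with $y=y'=\xi_j$ gives $\mu^2\le C+CN\delta_0\mu^2$. Hence $\mu\le C$ and

$$\|F\xi_j\|\le C(\beta_0^j+\delta_0). \tag{3.7}$$

In particular $\langle\xi_0,\xi_l\rangle=O(\beta_0^l+\delta_0)$. By (3.2),

$$\langle\xi_{j+1},\xi_{l+1}\rangle-\langle\xi_j,\xi_l\rangle=O(\beta_0^{j+l}+\delta_0).$$

Summation along diagonals proves (3.3). The row sums of the Gram matrix are then bounded, which gives the upper bound in (3.4).

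For the lower bound let $Q=\sum a_jz^j$ with $|Q|_2=1$. Put

$$y_l=\sum_{j\ge l}a_j\xi_{j-l},\qquad h_l=a_l\xi_0+X_0y_{l+1}.$$

Then $\|y_l\|\le C$ and $y_l=h_l+Zy_{l+1}$. Since $F$ contains $\xi_0^H$ and $K^H$, (3.1) gives

$$\|y_l\|^2\ge\|h_l\|^2+\|y_{l+1}\|^2-C\delta_0 .$$

Therefore $\sum\|h_l\|^2\le\|Q\|^2+CN\delta_0$. Also $X_0y_{l+1}=X_0h_{l+1}+O(\delta_0)$, so $|a_l|\le\|h_l\|+C\|h_{l+1}\|+C\delta_0$. Squaring and summing yields $1\le C\|Q\|^2+CN\delta_0$, which proves (3.4).

Estimate (3.5) follows from (3.7), (3.4) and Cauchy's bound $|a_j|\le\beta^{-j}|Q|_\beta$. For (3.6), sum (3.2) over $y=y'=[z^jQ]$, $0\le j<k$, using (3.5) and $|z^jQ|_\beta=\beta^j|Q|_\beta$. ∎

Let $R_m$ minimise $\|Q\|$ over $Q\in\mathcal P_m$ with $\Lambda_m(Q)=1$. By (3.4), $c\le\|R_m\|\le C$. Minimality gives

$$\langle R_m,Q\rangle=\|R_m\|^2\Lambda_m(Q)\qquad(Q\in\mathcal P_m). \tag{3.8}$$

**Lemma 3.3.** *There is a constant $\gamma\in(\beta,1)$ such that, on $\mathcal E$ and for $1\le m\le m'\le N$:*

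(a) *if $R\in\mathcal P_m$ and $|\langle z^j,R\rangle|\le\eta^{m-j}$ for $1\le j\le m$, then $|R|_\beta\le C(\gamma^m+\delta)$;*

(b) $|R_m|_\beta\le C(\gamma^m+\delta)$ *and* $\bigl|\|R_{m'}\|^2-\|R_m\|^2\bigr|\le C(\gamma^m+N\delta)$.

*Proof.* (a) We use the diagonal scaling argument of Combes and Thomas [3]. By (3.3), the Gram matrix of $z,\dots,z^m$ can be written as $\Gamma=\Gamma'+\Gamma''$, with $|\Gamma'_{jl}|\le C\beta_0^{|j-l|}$ and $\|\Gamma''\|\le C\delta$. By (3.4), $\|\Gamma'^{-1}\|\le C$ and $\|\Gamma^{-1}-\Gamma'^{-1}\|\le C\delta$.

For $D=\operatorname{diag}(\gamma_1^{\pm j})$,

$$\|D\Gamma'D^{-1}-\Gamma'\|\le C\sum_{j\in\mathbb Z}\beta_0^{|j|}|\gamma_1^j-1|,$$

which tends to zero as $\gamma_1\to1$. For a suitable constant $\gamma_1\in(\beta,1)$ we thus have $\|D\Gamma'^{-1}D^{-1}\|\le C$ for both signs. Hence $|(\Gamma'^{-1})_{jl}|\le C\gamma_1^{|j-l|}$. The coefficient vector of $R$ is $\Gamma^{-1}(\langle z^l,R\rangle)_l$, so

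$$|R|_\beta\le C\sum_{j,l=1}^m\beta^j\gamma_1^{|j-l|}\eta^{m-l}+C\delta\le Cm^2\gamma_1^m+C\delta .$$

Any $\gamma\in(\gamma_1,1)$ will do.

(b) The first estimate follows from (a) and (3.8). For $m<N$ let $U=zR_m-R_{m+1}$. Since $\Lambda_{m+1}(U)=0$, (3.8) gives

$$\|U\|^2=\|zR_m\|^2-\|R_{m+1}\|^2=\langle zR_m,U\rangle .$$

Write $U=z(a+U')$ with $a\in\mathbb C$ and $U'\in\mathcal P_m$. Then $|a|\le C\|U\|$ and $\Lambda_m(U')=-a\eta^m$. By (3.5), $\|F[R_m]\|\le C(\gamma^m+\delta)$, and this also bounds $|\langle R_m,1\rangle|$. So (3.2) and (3.8) give

$$\langle zR_m,U\rangle=a\langle R_m,1\rangle-a\eta^m\|R_m\|^2+O\bigl((\gamma^m+\delta)\|U\|\bigr)=O\bigl((\gamma^m+\delta)\|U\|\bigr).$$

Thus $\|U\|\le C(\gamma^m+\delta)$. With (3.6) we obtain $\|R_{m+1}\|^2-\|R_m\|^2=O(\gamma^m+\delta)$, and summation completes the proof. ∎

### 3.2. The limiting iteration

Lemma 2.3 suggests the following iteration on polynomials. Start from $Q_0=1$ and $m_0=0$. Given $Q_i$ and $m_i$, define for $1\le k\le N-m_i$

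$$T_{i,k}=\max_{0\ne Q\in Q_i\mathcal P_k}\frac{|\eta^{-k}\phi(Q_i)\Lambda_{m_i+k}(Q)-\phi(Q)|}{\|Q\|}. \tag{3.9}$$

We shall see in Lemma 4.1 that $(1+T_{i,k}^2)^{-1/2}$ is the limiting GMRES residual norm.

Call a count $k_i$ *admissible* if $T_{i,k_i}\ge1/(2\tau)$ and $T_{i,k}\le2/\tau$ for all $k<k_i$. For such a count put $m_{i+1}=m_i+k_i$, and let $Q_{i+1}$ be the maximiser in (3.9) with $\Lambda_{m_{i+1}}(Q_{i+1})=1$.

The *exact* count is the first $k$ with $T_{i,k}\ge(\tau^{-2}-1)^{1/2}$. It is admissible. We write

$$v_i=|Q_i|_\beta,\qquad d_i=\|Q_{i+1}-z^{k_i}Q_i\| .$$

Multiplication by $z^k$ corresponds to $k$ Richardson steps, so $d_i$ measures how far GMRES departs from the Richardson iteration. Fix a constant $C_1$ with $C_1\ge1+\|R_m\|^2$ for all $m\le N$ on $\mathcal E$.

**Lemma 3.4.** *On $\mathcal E$, suppose $\|Q_i\|^2\le C_1$. Then*

$$c\eta^{-k}|\phi(Q_i)|-L\le T_{i,k}\le C\eta^{-k}|\phi(Q_i)|+L. \tag{3.10}$$

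*If $k_i$ is admissible, then $k_i\ge2$, the polynomial $Q_{i+1}$ is well defined, and*

$$c\tau|\phi(Q_i)|\le\eta^{k_i}\le C\tau|\phi(Q_i)|, \tag{3.11}$$

$$\|Q_{i+1}\|^2+\tfrac12d_i^2\le\|Q_i\|^2+C(v_i^2+\delta), \tag{3.12}$$

$$v_{i+1}\le(\beta^{k_i}+Cd_i)v_i . \tag{3.13}$$

*Moreover, $\|Q_1-R_{k_0}\|\le C\tau$.*

*Proof.* Let $\mathcal V=Q_i\mathcal P_k$ and $\Lambda=\Lambda_{m_i+k}$. The norm of $\Lambda$ on $\mathcal V$ is at most $C$ by (3.4), and testing with $z^kQ_i$ shows that it is at least $c$. The norm of $\phi$ is at most $L$. This proves (3.10). Since $T_{i,1}\le C$, we have $k_i\ge2$. Applying (3.10) at $k_i$ and at $k_i-1$ gives (3.11).

Now let $k=k_i$ and $\sigma=\eta^k/\phi(Q_i)$, so that $|\sigma|\le C\tau$. The maximisers in (3.9) are the multiples of the Riesz representer of $\Lambda-\sigma\phi$ on $\mathcal V$. The representer of $\Lambda$ is $S/\|S\|^2$, where $S$ is the element of $\mathcal V$ of least norm with $\Lambda(S)=1$.

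By (3.5) and Lemma 2.4, the norm of $\phi$ on $\mathcal V$ is at most $C(v_i+\delta)$. The two representers therefore differ by at most $C\tau(v_i+\delta)$. In particular $\Lambda$ is bounded away from zero at both. So $Q_{i+1}$ is well defined and

$$\|Q_{i+1}-S\|\le C\tau(v_i+\delta).$$

For $i=0$ we have $S=R_{k_0}$, which gives the last assertion.

Both $Q_{i+1}-S$ and $z^kQ_i-S$ are orthogonal to $S$. Hence

$$\|Q_{i+1}\|^2+\tfrac12d_i^2\le\|S\|^2+\|z^kQ_i-S\|^2+2\|Q_{i+1}-S\|^2=\|z^kQ_i\|^2+2\|Q_{i+1}-S\|^2,$$

and (3.6) gives (3.12). Finally, write $Q_{i+1}=(z^k+p)Q_i$. Lemma 2.4 gives $|p|_\beta\le Cd_i$, which is (3.13). ∎

By (3.12), each departure from the Richardson iteration uses up part of $\|Q_i\|^2$. Lemma 3.3 shows that little is available after the first outer step. By (3.13), this forces $v_i$ to decay.

To make this precise, define $\nu\in(0,1)$ by $\gamma=\eta^\nu$, and put $\varepsilon=\tau^\nu+N\delta$. This quantity is as small as we need.

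**Proposition 3.5.** *On $\mathcal E$, let $i\ge1$ and let $k_0,\dots,k_{i-1}$ be admissible. Then*

$$c\le\|Q_i\|^2\le C_1,\qquad |\phi(Q_i)|\le C\max(i^{-i/2},\delta),$$

*and the coefficient $\kappa_i$ of $z^{m_i}$ in $Q_i$ satisfies $|\kappa_i|\ge c$.*

*Proof.* By (3.11), $\gamma^{k_0}\le C\tau^\nu$. Lemmas 3.3 and 3.4 then give $v_1\le C\varepsilon$ and $\|Q_1\|^2\le\|R_{k_0}\|^2+C\varepsilon$. Every $Q_j$ with $j\ge1$ lies in $\mathcal P_{m_j}$, so Lemma 3.3(b) gives

$$\|Q_j\|^2\ge\|R_{m_j}\|^2\ge\|R_{k_0}\|^2-C\varepsilon . \tag{3.14}$$

Suppose inductively that $\|Q_j\|^2\le C_1$ and $v_j\le2^{1-j}v_1$ for $1\le j\le l$, where $l<i$. Summing (3.12) over these $j$ and using (3.14), we find

$$\|Q_{l+1}\|^2\le\|R_{k_0}\|^2+C\varepsilon,\qquad \sum_{j=1}^ld_j^2\le C\varepsilon, \tag{3.15}$$

with $C$ independent of $l$. By (3.11) and (3.5),

$$\beta^{k_j}\le\gamma^{k_j}\le C\tau^\nu(v_j+\delta)^\nu . \tag{3.16}$$

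Thus $\|Q_{l+1}\|^2\le C_1$, and the factor $t_l=\beta^{k_l}+Cd_l$ in (3.13) is at most $1/2$. This closes the induction.

We may assume $v_1\le1/2$. If $i\ge2$ and $v_i>\delta$, then $v_j>\delta$ for all $1\le j\le i$. In that case (3.15), (3.16) and the geometric decay of $v_j$ give $\sum_{j=1}^{i-1}t_j^2\le1/4$. The arithmetic-geometric mean inequality yields

$$v_i\le\tfrac12\prod_{j=1}^{i-1}t_j\le\tfrac12\bigl(4(i-1)\bigr)^{-(i-1)/2}\le i^{-i/2}.$$

So $v_i\le\max(i^{-i/2},\delta)$ in all cases, and (3.5) gives the bound on $\phi(Q_i)$.

Finally let $m=m_i$. The polynomial $Q_i-\kappa_iz^m$ lies in $\mathcal P_{m-1}$, and $\Lambda_{m-1}$ takes the value $(1-\kappa_i)/\eta$ on it. Hence

$$\eta^{-1}|1-\kappa_i|\,\|R_{m-1}\|\le\|Q_i\|+C|\kappa_i|\le\|R_{m-1}\|+C\varepsilon+C|\kappa_i| .$$

The last step uses $\|Q_i\|^2\le\|R_{k_0}\|^2+C\varepsilon$ and Lemma 3.3(b). Since $\eta<1$ and $\|R_{m-1}\|\ge c$, we conclude that $|\kappa_i|\ge c$. ∎

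### 3.3. The height of the plateau

Proposition 3.5 shows that $|\phi(Q_i)|$ falls to about $n^{-1/2}$. We now show that it is unlikely to fall much further. Since $Q_i$ depends on $G$, we vary one Gaussian coordinate, chosen so that it changes $\phi$ but has little effect on the polynomial.

**Proposition 3.6.** *Run the limiting iteration with the exact counts. With probability at least $1-C/N$, the event $\mathcal E$ holds, none of the numbers $T_{i,k}$ encountered equals $(\tau^{-2}-1)^{1/2}$, and every $Q_i$ produced satisfies $|\phi(Q_i)|\ge1/(N\sqrt n)$.*

*Proof.* We have $|\phi(Q_0)|\ge1/L$. All quantities concerned are functions of the independent vectors $g_{-1},\dots,g_N$.

Fix $m$ with $2\le m\le N$, and condition on $g_{-1},\dots,g_{m-2}$. This determines $\xi_0,\dots,\xi_{m-1}$, the last index $i$ with $m_i<m$, and $Q_i$. We need only consider values of the conditioning vectors that are compatible with $\mathcal E$.

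Let $h=q_{m-1}^H\xi_{m-1}$. Its modulus is the distance from $\xi_{m-1}$ to $\mathcal K_{m-2}$, which is at least $c$ by (3.4). For $y\in b^\perp$ put

$$g(y)=h^{-1}(I-bw^H)(I-\Pi K)^{-1}y .$$

Then $w^Hg(y)=0$ and $\|g(y)\|\le C\|y\|$. By (2.2), $\xi_m$ is an affine function of $g_{m-1}$, and adding $g(y)$ to $g_{m-1}$ adds $y$ to $\xi_m$. In particular, $\xi_m$ has a density on $b^\perp$.

*Equality with the threshold.* Let $k=m-m_i$. If $k=1$ or $\phi(Q_i)=0$, then $T_{i,k}$ is below the threshold on $\mathcal E$, by (3.10). Otherwise $T_{i,k}^2$ is a rational function of the real and imaginary parts of $\xi_m$. Since $\deg Q_i=m_i$, we can choose $\xi_m$ to make $[z^kQ_i]$ arbitrarily small, so this function is unbounded. It is therefore not constant, and it takes any given value with probability zero.

*Choice of a direction.* Let $f_\perp$ be the component of $f$ orthogonal to $\xi_1,\dots,\xi_{m-1}$. For $y\in\mathcal K_{m-2}$, (3.1) gives

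$$\|f-Xy\|^2\ge\|f-X_0y\|^2+\|y\|^2-C\delta_0(1+\|y\|^2).$$

As $\|f\|\ge1/L$ and $\|X_0\|\le C$, it follows that $\|f_\perp\|\ge c$.

Let $U\in\mathcal P_m$ be monic of degree $m$ and orthogonal to $\mathcal P_{m-1}$. Then $f_\perp^H\xi_m=\phi(U)$. On $\mathcal E$, Lemma 3.3(a) and (3.5) give

$$|f_\perp^H\xi_m|\le C(\gamma^m+\delta). \tag{3.17}$$

Write $g_{m-1}=g'+\zeta g(f_\perp)$ with $g'\perp g(f_\perp)$, and condition also on $g'$ and $g_m,\dots,g_N$. The remaining variable $\zeta$ is complex Gaussian with variance at least $c/n$.

*Small values of $\phi$.* For $t>0$ let $\Omega$ be the set of $\zeta$ for which $\mathcal E$ holds, $m_{i+1}=m$ and $|\phi(Q_{i+1})|\le t$. Take $\zeta,\zeta'\in\Omega$, put $\Delta=\zeta'-\zeta$, and mark the quantities belonging to $\zeta'$ by a prime. Then $\xi_m'=\xi_m+\Delta f_\perp$.

In the Gram matrix of $\xi_1,\dots,\xi_m$ only the last diagonal entry changes. Since $m\ge k_0$, (3.17) shows that the change is

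$$\operatorname{Re}\langle\Delta f_\perp,\xi_m+\xi_m'\rangle=O(\varepsilon|\Delta|).$$

The space $\mathcal V$ and the number $\sigma$ in the proof of Lemma 3.4 do not change. The functional $\Lambda-\sigma\phi$ changes by $O(\tau|\Delta|)$.

Both inner products satisfy (3.4), so the Riesz representer changes by $O(\varepsilon|\Delta|)$. As $\Lambda$ is bounded away from zero at both representers, $|Q_{i+1}'-Q_{i+1}|_2\le C\varepsilon|\Delta|$. Now

$$\phi'(Q'_{i+1})-\phi(Q_{i+1})=\kappa_{i+1}'\|f_\perp\|^2\Delta+\phi(Q_{i+1}'-Q_{i+1}).$$

By Proposition 3.5 this has modulus at least $(c-C\varepsilon)|\Delta|$. So $\Omega$ has diameter at most $Ct$, and hence probability at most $Cnt^2$.

Take $t=1/(N\sqrt n)$, sum over $m$, and use Lemma 3.1. ∎

## 4. The number of inner iterations

We now transfer these results to RQI. Let $\mathcal E'$ be the event that $\mathcal E$ holds and $\|G\|\le5$. A real $n\times n$ matrix with independent centred Gaussian entries of variance $1/n$ has norm above $3$ with probability at most $e^{-n/2}$ [4, Theorem II.13]. Hence the extra condition fails with probability at most $2e^{-n/2}$.

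The phase of an iterate does not affect the counts, and we fix it by $b^HMx^{(i)}>0$.

**Lemma 4.1.** *Let $\bar m\le N$. There is $C_*$, depending only on $\bar m,\tau,L,\theta,\eta$, such that the following holds on $\mathcal E'$ for $0<s<1/C_*$. If $k^{(0)}+\dots+k^{(i-1)}\le\bar m$, then these counts are admissible for the limiting iteration, and*

$$\|Ax^{(i)}-b\|\le C_*s,\qquad \|r^{(i)}-s\eta^{m_i}[Q_i]\|\le C_*s^2 . \tag{4.1}$$

*For $m_i+k\le\bar m$, the $k$th GMRES residual norm at outer step $i$ is within $C_*s$ of $(1+T_{i,k}^2)^{-1/2}$.*

*Proof.* In this proof constants may also depend on $\bar m$ and $\tau$, but not on $n$. We use induction on $i$, which has at most $\bar m$ steps.

For any normalised $x$ and any scalar $\alpha$, the eigenvalue residual is

$$r=\bigl(I-Mx(Mx)^H\bigr)(A-\alpha M)x . \tag{4.2}$$

With $\alpha=1$ this gives (4.1) for $i=0$.

Assume (4.1) and drop the superscript $i$. Then $Mx=KAx=b+O(s)$ and $\rho=1+O(s)$. The bound on $\|A^{-1}\|$ gives $x^HA^{-1}/\|x_1\|^2=w^H+O(s)$. By (2.1), $A\mathbb P_i^{-1}$ is bounded and

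$$B_i:=(A-\rho M)\mathbb P_i^{-1}=B+O(s).$$

From $\mathbb P_ix=Ax=\rho Mx+r$ we obtain

$$\rho\,\mathbb P_i^{-1}Mx=x-\mathbb P_i^{-1}r,\qquad \rho B_iMx=(I-B_i)r . \tag{4.3}$$

The candidates after $k$ steps are the vectors $y=s^{-1}\rho\,\mathbb P_i^{-1}\pi(B_i)Mx$ with $\deg\pi<k$. By (4.3),

$$(A-\rho M)y=\pi(B)(I-B)\,\eta^{m_i}[Q_i]+O(s|\pi|_2). \tag{4.4}$$

Lemma 2.3, with $R=Q_i$, describes the leading term. As $\pi$ varies, the polynomial $Q$ of that lemma ranges over $Q_i\mathcal P_k$. By (3.4) and Lemma 2.4, the leading term has norm at least a constant times $|\pi|_2$.

GMRES therefore solves an $O(s)$ perturbation of a least squares problem of full rank with bounded condition number. By Lemma 2.3, $T_{i,k}$ is the cotangent of the angle between $b$ and the range of the unperturbed problem. This proves the statement about residual norms. It follows that $k^{(i)}$ is admissible for small $s$, provided $m_i+k^{(i)}\le\bar m$.

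In that case let $\pi_*$ solve the unperturbed problem for $k=k^{(i)}$. Its polynomial $Q$ maximises (3.9), so $Q=\pi_*(0)Q_{i+1}$. The projection of $b$ onto the range has norm at least $1/2$, and $Q_{i+1}$ is bounded. Hence $\pi_*(0)$ is bounded away from zero.

The computed polynomial is $\pi_*+O(s)$. By (4.3), $sAy=\pi_*(0)b+O(s)$, and so $x^{(i+1)}=sy/(\pi_*(0)+O(s))$. Now (4.2) with $\alpha=\rho$, together with (4.4), gives (4.1) for $i+1$. ∎

Our first theorem shows that the counts grow within a neighbourhood whose size does not depend on $n$.

**Theorem 4.2 (Growth of the counts).** *Let Assumption 2.1 hold, let $0<\tau\le\tau_0$ and let $i\ge1$. There are $s_0>0$ and $n_0$, depending only on $i,\tau,L,\theta,\eta$, such that for $n\ge n_0$, with probability at least $1-Cn^{-1/6}$,*

$$\max_{j\le i}k^{(j)}\ge\frac{\log(1/\tau)+\frac12i\log i-C}{\log(1/\eta)}\qquad\text{for all }0<s<s_0 .$$

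*Proof.* Take $N=\lfloor n^{1/12}\rfloor$ and assume $\mathcal E'$. Suppose all of $k^{(0)},\dots,k^{(i)}$ are below the stated bound. Then their sum is bounded independently of $n$, so by Lemma 4.1 they are admissible for $s<s_0$. For large $n$ we have $\delta\le i^{-i/2}$. Proposition 3.5 and (3.11) then give $\eta^{k^{(i)}}\le C\tau i^{-i/2}$. This is a contradiction if the constant in the statement is large enough. ∎

We can now prove the main result.

**Theorem 4.3 (Number of inner iterations).** *Let Assumption 2.1 hold and let $0<\tau\le\tau_0$. Let $n\ge n_0(\tau,L,\theta,\eta)$, let $J$ be an integer with $1\le J\le n^{1/20}$, and put $N=\lceil J\log^2n\rceil$. With probability at least $1-C/N$ there is $s_0>0$, which may depend on the problem and on $G$, such that the following hold for $0<s<s_0$.*

(a) *The first count satisfies $|k^{(0)}\log(1/\eta)-\log(1/\tau)|\le C$. For $1\le i\le J$,*

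$$\min\Bigl\{\tfrac12i\log i,\ \tfrac12\log n-4\log N\Bigr\}-C\;\le\;k^{(i)}\log\frac1\eta-\log\frac1\tau\;\le\;\tfrac12\log n+\log N+C .$$

(b) *For $0\le i\le J$,*

$$\left|k^{(i)}\log\frac1\eta-\log\frac{\|r^{(i)}\|}{\tau|\rho^{(i)}-\lambda|}\right|\le C .$$

(c) *For $0\le i\le J$,*

$$\left|\bigl(k^{(0)}+\dots+k^{(i)}\bigr)\log\frac1\eta-\log\frac{\|r^{(0)}\|}{\|r^{(i+1)}\|}\right|\le C .$$

*Proof.* For large $n$ we have $N\le n^{1/12}$. Assume $\|G\|\le5$ and the event of Proposition 3.6.

By (3.10) and $|\phi(Q_i)|\ge1/(N\sqrt n)$, the exact threshold is reached within $C\log(n/\tau)$ steps, provided the degree limit $N$ allows this. Since $(J+1)C\log(n/\tau)\le N$ for large $n$, the exact counts $k_0,\dots,k_J$ all exist.

No $T_{i,k}$ encountered equals the threshold. Lemma 4.1 with $\bar m=N$ therefore gives $k^{(i)}=k_i$ for all $i\le J$ once $s$ is small enough.

Part (a) follows from (3.11), Propositions 3.5 and 3.6, and $1/L\le|\phi(Q_0)|\le L$.

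For (b), use $u^Hr^{(i)}=(\lambda-\rho^{(i)})u^HMx^{(i)}$ and (4.1). They show that

$$\frac{|\rho^{(i)}-\lambda|}{\|r^{(i)}\|}\to\frac{|\phi(Q_i)|}{\|Q_i\|}\qquad(s\to0),$$

and (3.11) applies.

For (c), (4.1) gives $\|r^{(i+1)}\|/\|r^{(0)}\|\to\eta^{m_{i+1}}\|Q_{i+1}\|$, and $c\le\|Q_{i+1}\|\le C$. ∎

**Corollary 4.4.** *In Theorem 4.3 take $J=\lfloor(\log n)^q\rfloor$ for a fixed $q\ge1$. With probability tending to one, for all sufficiently small $s$ and all $i\le J$ with $i\log i\ge\log n$, the count $k^{(i)}$ satisfies (1.3), and both*

$$\frac{|\rho^{(i)}-\lambda|}{\|r^{(i)}\|}\qquad\text{and}\qquad\frac{\|r^{(i+1)}\|}{\|r^{(i)}\|}$$

*are $n^{-1/2}(\log n)^{O(1)}$. The implied constants may also depend on $q$ and $\tau$.*

*Proof.* Here $\log N=O(\log\log n)$. Apply (a), (b), and (c) at two consecutive indices. ∎

**Remark 4.5.** Part (b) has the form of the upper bound in [8, (3.24)], with constants independent of $n$, and shows that a bound of this form is attained. The dimension enters only through the constant $c_0$ in (1.2). Part (c) shows that the additional inner iterations are not wasted, since each gains a factor $\eta$ in the eigenvalue residual. A fixed tolerance for (1.1) thus imposes a residual reduction that becomes more demanding as $n$ grows.

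## 5. Conclusions and further thoughts

We have shown that the fixed tolerance bound of [8, Theorem 3.5] cannot be made independent of the dimension, even for a nonnormal eigenvalue and a starting vector satisfying (1.2). Under Assumption 2.1, and close enough to the eigenvector, the counts rise to $\log n/(2\log(1/\eta))$ to leading order. Both the order and the constant are sharp over the range of outer steps in Corollary 4.4.

We do not claim that the rate $i\log i$ of the initial growth is sharp, and we have not treated $\theta\ge\eta$. The lower bounds use randomness only through the event $\mathcal E'$. This event says that the preconditioning error is bounded and that, on the Krylov space, it is nearly a multiple of an isometry whose output is nearly annihilated by $F$. It remains open which structured preconditioners behave similarly.
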